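# On Optimal and Incremental CMI Bounds for Generalization Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the unified conditional mutual information (CMI) bound of Lu, Frey, Kuijper and Zhu, in which $n$ training samples and $m$ held-out samples are divided into $k$ blocks. For bounded loss differences, their bound carries a finite-population factor larger than one, which no Hoeffding-type inequality for sampling without replacement can remove. We prove that this factor can nevertheless be replaced by exactly one whenever $n\ge 15k$ or $m\ge 15n$, a condition that excludes only finitely many block sizes. The value one is best possible. Moreover, the CMI can be replaced by its rescaled increment under one additional held-out sample. For a fixed partition, this can tighten the bound exponentially. For all $(n,m,k)$, we also obtain bounds with optimal leading constants for unbounded losses with two moments, and a variational formula for the exact trade-off between the risks and the CMI.

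## I. Introduction

A learning algorithm is useful only if its output performs on fresh data about as well as on the training data. Information-theoretic bounds control this gap through the dependence between the output and the training set. Competing bounds of this kind often share the same decay order, so their constants decide which one is tighter. It is therefore natural to ask for the best bound that a given information quantity admits.

The first such bounds used the mutual information (MI) between the hypothesis and the training set [1], [2], or its individual samples [3]. Steinke and Zakynthinou [4] obtained a quantity that is always finite by selecting the training set from a supersample and conditioning on that supersample. Their CMI bound was refined in [5], [6], and leave-one-out (LOO) versions appeared in [7], [8]. Lu, Frey, Kuijper and Zhu [9] unified these constructions through a partitioned leave-$m$-out (L$m$O) supersample. Their main result is the individually partitioned conditional individual mutual information (IPCIMI) bound. Its explicit form rests on a martingale estimate of the type in [10], [11], which produces a factor $C^k_{n,m}>1$. For blocks of size $N$, a recent inequality of Lee and Kim [12] gives the factor $1+\frac{3}{2N}+O(N^{-2})$. They also show that an excess of order $1/N$ is unavoidable in such inequalities.

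Another line of work changes the information quantity, by evaluating it on losses [13] or by conditioning on a single supersample [14], [9]. For the paired supersample of [4], Wang and Mao [15] derive variance-sensitive bounds from test functions whose cumulant generating function (CGF) is nonpositive. We borrow this device. MI bounds under moment conditions are given in [16].

We keep the hypothesis-based CMI of [9] and use a fact that the CGF estimate ignores: given the hypothesis, the held-out samples are independent of the training samples. Our contributions are the following.

- We split the L$m$O-CMI into LOO increments (Lemma 1), any one of which controls the generalization error. For a fixed partition, this gives order-wise improvements (Proposition 3).
- We replace $C^k_{n,m}$ by one for all but finitely many block sizes (Theorem 2), and show that no smaller constant is valid (Theorem 4). The main tool is a new Pinsker-type inequality (Lemma 2).
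- For all $(n,m,k)$, we give explicit bounds for unbounded losses that need only two moments of the test loss and have optimal leading constants (Theorem 3).
- For all $(n,m,k)$, we characterize the least CMI compatible with given empirical and population risks (Theorem 5).

Section II fixes the notation, and Section III reviews the IPCIMI bound and its limitations. Section IV presents the new bounds, Section V treats the exact trade-off, and Section VI concludes. The proofs are in Appendices I to IV.

## II. Preliminaries

### A. Notations

All spaces are standard Borel and all logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The multiset with elements $x_1,\dots,x_r$ is $\langle x_1,\dots,x_r\rangle$. We use $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $H(p)$ for the binary entropy. The weighted binary Jensen–Shannon divergence is
$$d^\theta_{\rm JS}(p\|q)=H(\theta p+(1-\theta)q)-\theta H(p)-(1-\theta)H(q),$$
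and it is jointly convex in $(p,q)$.

### B. Problem Formulation

An algorithm $P_{W|Z_{[n]}}$ maps $n$ i.i.d. samples from a distribution $\mu$ on $\mathcal Z$ to a hypothesis $W\in\mathcal W$. It is *permutation invariant* if the law of $W$ does not depend on the order of the samples. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$, let $L_\mu(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)]$ and
$$L_\mu=\mathbb E[L_\mu(W)],\qquad \widehat L_n=\frac1n\sum_{j=1}^n\mathbb E[\ell(W,Z_j)],\qquad \overline{\rm gen}=L_\mu-\widehat L_n .$$
Both risks are assumed finite.

## III. Review of Related Results

### A. The IPCIMI Bound

**Definition 1 (Partitioned L$m$O Supersample Setting [9]).** Let $k$ divide $n$ and $m$, and put
$$a=n/k,\qquad b=m/k,\qquad N=a+b.$$
For $i\in[k]$, the block $\hat Z^{(i)}$ consists of $N$ i.i.d. samples from $\mu$, and $U^{(i)}$ is a uniform $a$-element subset of $[N]$. All blocks and subsets are independent. The samples of block $i$ indexed by $U^{(i)}$ are denoted $Z^{(i)}_1,\dots,Z^{(i)}_a$, and $W$ is trained on the $n$ selected samples. We write
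$$I_i=I\big(W;U^{(i)}\mid\hat Z^{(i)}\big),\qquad \iota_i=\frac{N}{ab}I_i=\frac{k(n+m)}{nm}I_i. \tag{1}$$

The *cross-validation error* of a block is its average held-out loss minus its average training loss.

**Theorem 1 (IPCIMI Bounds [9, Theorems 6 and 7]).** Let $\psi_i$ be the conditional CGF, given $\hat Z^{(i)}$, of the cross-validation error of block $i$ when $W$ and $U^{(i)}$ are drawn conditionally independently. Then
$$\overline{\rm gen}\le\frac1k\sum_{i=1}^k\inf_{\lambda>0}\frac{I_i+\mathbb E[\psi_i(\lambda)]}{\lambda}. \tag{2}$$
If $|\ell(w,z)-\ell(w,z')|\le\Delta$ for all $w,z,z'$, then
$$\overline{\rm gen}\le\frac1k\sum_{i=1}^k\sqrt{\frac{\Delta^2C^k_{n,m}\,k(n+m)}{2nm}I_i}. \tag{3}$$
Here $C^k_{n,m}=\frac N{N-1}$ if $\min(a,b)=1$, and $C^k_{n,m}=\frac N{N-1}\cdot\frac{\max(a,b)}{\max(a,b)-1}$ otherwise.

### B. Evaluation of the Existing Bounds

**Remark 1.** Bound (3) follows from (2) through an estimate $\psi_i(\lambda)\le\lambda^2\Delta^2CN/(8ab)$ that holds for every block. Suppose that $\lfloor N/2\rfloor$ losses in a block equal $\Delta$ and the others vanish. The cross-validation error then has variance at least $\Delta^2(N+1)/(4ab)$. Hence every such estimate has $C\ge1+1/N$; compare [12, Proposition 1].

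The bounds can also be loose by more than a constant. The first example below is taken from [9].

**Example 1 (A Bernoulli Example).** Let $\mu={\rm Bern}(p)$ with $p\in(0,1)$ fixed, let $W$ be the sample mean, and let $\ell(w,z)=(w-z)^2$. Then $\overline{\rm gen}=2p(1-p)/n$.

**Example 2 (A Parity Example).** Let $\mu$ be uniform on $\mathbb F_2^n$ with $n\ge2$, let $W=\sum_jZ_j$, and let $\ell$ be any loss with values in $[0,1]$.

**Proposition 1.** Take $k=1$ and $\Delta=1$. Uniformly in $m$, the right-hand side of (3) is $\Omega(\sqrt{\log n/n})$ in Example 1 and at least $\frac12\sqrt{\log2}$ in Example 2.

The calculations are in Appendix IV.

**Example 3 (A Heavy-Tailed Example).** Let $\mu$ be Gaussian and $\ell(w,z)=(w-z)^2$. Let $W$ be the sample mean plus independent Student noise with five degrees of freedom. The test loss has a finite second moment. However, the cross-validation error is almost surely a nonconstant affine function of $w$, so (2) is infinite for every $(m,k)$.

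## IV. Optimal and Incremental CMI-Based Bounds

We first reduce the L$m$O problem to a sequence of LOO problems. We then treat bounded and unbounded losses, prove optimality, and return to the examples.

### A. A Decomposition of the CMI

**Definition 2 (CMI Increments).** Extend the training samples of block $i$ by i.i.d. samples $Z^{(i)}_{a+1},Z^{(i)}_{a+2},\dots$ from $\mu$, independent of $(W,Z_{[n]})$. For $r\ge a$, let $S^{(i)}_r=\langle Z^{(i)}_1,\dots,Z^{(i)}_r\rangle$ and
$$J_{i,r}=I\big(W;Z^{(i)}_{r+1}\mid S^{(i)}_{r+1}\big),\qquad \iota_{i,r}=\frac{r(r+1)}{a^2}J_{i,r}. \tag{4}$$

**Lemma 1.** For every $i\in[k]$,
$$\sum_{r=a}^{N-1}J_{i,r}=I\big(W;S_a^{(i)}\mid S_N^{(i)}\big)\le I_i, \tag{5}$$
with equality if the algorithm is permutation invariant. Consequently,
$$\min_{a\le r<N}\iota_{i,r}\le\iota_i. \tag{6}$$

The proof is in Appendix II-A. For a permutation-invariant algorithm, $J_{i,r}$ is thus the increase of the CMI when a block of size $r$ receives one more held-out sample. After conditioning on $W$, an increment takes the following form.

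**Definition 3 (Marked-Sample Divergence).** Given random variables $\xi_0,\dots,\xi_r$ with values in a common space, let $S=\langle\xi_0,\dots,\xi_r\rangle$, and let $V$ be an independent uniform index in $\{0,\dots,r\}$. We define
$$\mathsf D(\xi_0;\xi_{[r]})=D\big(P_{S,\xi_0}\,\|\,P_{S,\xi_V}\big).$$

### B. Bounds for Bounded Loss Difference

The next inequality is the core of the paper. It allows arbitrary dependence among $\xi_1,\dots,\xi_r$. This is necessary because the training samples may be dependent given $W$.

**Lemma 2.** Let $r\ge15$, and let $\xi_0,\dots,\xi_r$ take values in $[-1,1]$, with $\xi_0$ independent of $(\xi_1,\dots,\xi_r)$. Put $q=\mathbb E[\xi_0]$ and $p=\frac1r\sum_{j=1}^r\mathbb E[\xi_j]$. Then
$$\mathsf D(\xi_0;\xi_{[r]})\ge\frac{r}{r+1}\cdot\frac{(q-p)^2}{2}. \tag{7}$$

The proof is in Appendix II-B. Pinsker's inequality gives only the coefficient $(\frac r{r+1})^2$. The coefficient in (7) makes the sum in (5) telescope, which leads to our main result.

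**Theorem 2 (Optimal IPCIMI Bounds).** Consider the setting of Definition 1. Suppose that $|\ell(w,z)-\ell(w,z')|\le\Delta(w)$ for all $w,z,z'$, where $\bar\Delta^2=\mathbb E[\Delta(W)^2]<\infty$. Then
$$|\overline{\rm gen}|\le\frac1k\sum_{i=1}^k\ \inf_{r\ge\max(a,15)}\sqrt{\frac{\bar\Delta^2}{2}\,\iota_{i,r}}. \tag{8}$$
Moreover, if $n\ge15k$ or $m\ge15n$, then
$$|\overline{\rm gen}|\le\frac1k\sum_{i=1}^k\sqrt{\frac{\bar\Delta^2\,k(n+m)}{2nm}\,I\big(W;U^{(i)}\mid\hat Z^{(i)}\big)}. \tag{9}$$

The proof is in Appendix II-C. Bound (9) is (3) with $C^k_{n,m}$ replaced by one, so it lies below the barrier of Remark 1. Its condition fails only when $a\le14$ and $b<15a$. For $n\ge15k$, (6) shows that (8) is never looser than (9).

### C. Bounds for Unbounded Losses

The same decomposition applies to unbounded losses, with no restriction on the block size.

**Lemma 3.** Let $r\ge1$, and let $\xi_0,\dots,\xi_r$ be nonnegative, with $\xi_0$ independent of $(\xi_1,\dots,\xi_r)$ and of finite variance. Define $p,q$ as in Lemma 2 and suppose that $q>p$. Then
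$$\mathsf D(\xi_0;\xi_{[r]})\ge\frac r{r+1}\cdot\frac{(q-p)^2}{2\big({\rm Var}(\xi_0)+q(q-p)\big)}. \tag{10}$$

**Theorem 3 (IPCIMI Bounds under Two Moments).** Consider the setting of Definition 1 with any $(n,m,k)$, and let $\underline\iota_i=\inf_{r\ge a}\iota_{i,r}\le\iota_i$. Let $Z\sim\mu$ be independent of $W$, and suppose that $\mathbb E[\ell(W,Z)^2]<\infty$. Then
$$\overline{\rm gen}\le\frac1k\sum_{i=1}^k\sqrt{2\,\mathbb E[\ell(W,Z)^2]\,\underline\iota_i}. \tag{11}$$
If $L_\mu(W)\le\bar L$ almost surely, then, with $\sigma^2=\mathbb E[{\rm Var}(\ell(W,Z)\mid W)]$,
$$\overline{\rm gen}\le\frac1k\sum_{i=1}^k\Big(\sqrt{2\sigma^2\underline\iota_i}+2\bar L\,\underline\iota_i\Big). \tag{12}$$
If the loss difference is bounded by a constant $\Delta$, then, without further assumptions,
$$|\overline{\rm gen}|\le\frac\Delta k\sum_{i=1}^k\Big(\sqrt{\underline\iota_i/2}+\underline\iota_i\Big). \tag{13}$$

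Both results are proved in Appendix II-D. Bound (11) is finite in Example 3, where (2) is not. Bound (13) shows that, even for the blocks excluded from (9), the factor $C^k_{n,m}$ is absent from the leading term as the information tends to zero. For $a=b=1$ and bounded loss differences, a bound of the same form as (12) appears in [15].

### D. Optimality

**Theorem 4 (Optimality of the Constants).** Fix any $(n,m,k)$ and any $c<1$. Each of (8), (9), (11), (12) and (13) becomes false if its right-hand side is multiplied by $c$, even for 0-1 losses on finite spaces. This remains true with $\iota_i$ in place of $\underline\iota_i$. In particular, the best constant that can replace $C^k_{n,m}$ in (3) is exactly one whenever $n\ge15k$ or $m\ge15n$.

The proof is in Appendix II-E.

**Remark 2.** Some small blocks must be excluded from (9). Let $\mu$ be uniform on $[0,1]$, let $W$ be the training set, and let $\ell(w,z)=\mathbf 1\{z\notin w\}$. Then $\overline{\rm gen}=1$ and $I_i=\log\binom Na$, so (9) fails for $a=b\in\{1,2,3\}$. We do not claim that the threshold 15 is the smallest possible.

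### E. Special Cases and Examples

For losses in $[0,1]$, both (3) and (9) have the form $\frac1k\sum_i\sqrt{cI_i}$. Table I lists $c$ for the settings singled out in [9].

**Table I. Previous and optimal coefficients**

| Setting | Bound | Coefficient in [9] | Optimal coefficient | Range |
|---|---|---|---|---|
| $(1,1)$ | LOO-CMI | $\frac{(n+1)^2}{2n^2}$ | $\frac{n+1}{2n}$ | $n\ge15$ |
| $(m,1)$ | L$m$O-CMI | $C^1_{n,m}\frac{n+m}{2nm}$ | $\frac{n+m}{2nm}$ | $n\ge15$ |
| $(m,m)$ | Leave-one-fold-out CMI | $\frac{(n+m)^2}{2n^2}$ | $\frac{n+m}{2n}$ | $n\ge15m$ |
| $(m,n)$ | $(m,n)$-IPCIMI | $\frac{(n+m)^2}{2m^2}$ | $\frac{n+m}{2m}$ | $m\ge15n$ |

Removing $C^k_{n,m}$ also simplifies the choice of the partition, which [9] leaves to exhaustive search.

**Proposition 2.** Fix $n$ and $m$, and let the algorithm be permutation invariant. Then $\iota_i$ does not depend on $i$, and it is minimized over $k$ at $k=\gcd(n,m)$.

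The proof is in Appendix II-F. Similar monotonicity results for the paired supersample appear in [5], [17]. In particular, $k=\gcd(n,m)$ is optimal in (9) when $m\ge15n$.

The gain of (9) over (3) is a factor $1+\Theta(1/N)$. The gain of (8) can be much larger, as a comparison with Proposition 1 shows.

**Proposition 3.** Take $k=1$, $\Delta=1$ and $n\ge8$. The right-hand side of (8) is at most $n^{-1/2}$ in Example 1, and it is $O(\sqrt n\,2^{-n/2})$ in Example 2.

The calculations are in Appendix IV. These comparisons are for a fixed partition, and a finer partition also improves (3) in both examples.

**Remark 3.** In Example 1 we may subtract the loss of the best hypothesis, as in [18]. The loss $\ell(w,z)-\ell(p,z)+1$ has the same generalization error and admits $\Delta(w)=2|w-p|$. Then (8) gives $\overline{\rm gen}\le2\sqrt{p(1-p)}/n$, which has the true order.

## V. Extensions

We now give a variational description of the best bound for every block size, including those excluded from (9).

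Let $q\in[0,1]$, let $\nu$ be a distribution on $\{0,\dots,a\}$ with mean $a\,p(\nu)$, and let $U$ be a uniform $a$-element subset of $[N]$. Given $U$, let $B\in\{0,1\}^N$ have i.i.d. ${\rm Bern}(q)$ entries outside $U$. Independently of these, let its entries in $U$ be exchangeable with sum distributed as $\nu$. Put $F(\nu,q)=I(U;B)$. The triples $(p(\nu),q,F(\nu,q))$ form a compact set. Let $\Phi_{a,b}(p,q)$ be the smallest $c$ such that $(p,q,c)$ lies in its convex hull.

**Theorem 5 (Exact Trade-off).** For every $(n,m,k)$ and every loss with values in $[0,1]$,
$$\Phi_{a,b}(\widehat L_n,L_\mu)\le\frac1k\sum_{i=1}^kI_i. \tag{14}$$
Conversely, for every $(p,q)\in[0,1]^2$ there is a sequence of learning problems with 0-1 losses along which $(\widehat L_n,L_\mu)\to(p,q)$ and $I_i\to\Phi_{a,b}(p,q)$ for all $i$. Moreover, with $\theta=n/(n+m)$,
$$0\le N\,d^\theta_{\rm JS}(p\|q)-\Phi_{a,b}(p,q)\le\frac12\log\frac{8ab}N. \tag{15}$$

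The proof is in Appendix III. By data processing, [9, Theorem 10] gives (14) with $\frac N2d^\theta_{\rm JS}$ on the left. Thus (15) gains a factor that tends to two as $N$ grows with $\theta$ and $p\neq q$ fixed.

## VI. Conclusions

The conditional independence of the held-out samples allows the finite-population factor to be removed from the IPCIMI bound. The resulting constant is optimal, the CMI can be replaced by a single increment, and the method extends to losses with two moments. For finitely many small blocks, the best constant in (3) is given here only implicitly, by Theorem 5. Our proofs condition on the hypothesis, so they do not establish the same constants for loss-based CMI.

## Appendix I. Prerequisite Lemmas

We use the chain rule, the data-processing inequality, and the Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_P[\phi]-\log\mathbb E_Q[e^\phi]$ for bounded $\phi$ [19]. The block index is dropped from $Z_j^{(i)}$, $S_r^{(i)}$, $\hat Z^{(i)}$ and $U^{(i)}$ when the block is fixed.

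**Lemma 4.** The divergence $\mathsf D=\mathsf D(\xi_0;\xi_{[r]})$ has the following properties.

1. If $\phi$ is bounded and $\frac1{r+1}\sum_{j=0}^re^{\phi(\xi_j,S)}\le1$ almost surely, then $\mathsf D\ge\mathbb E[\phi(\xi_0,S)]$.
2. Passing all the $\xi_j$ independently through the same Markov kernel does not increase $\mathsf D$.
3. If $\xi_0,\dots,\xi_r$ are i.i.d., then $I(W;\xi_0\mid S)=\mathbb E[\mathsf D_W]$, where $\mathsf D_w$ is computed under the conditional law given $W=w$.

*Proof.* The first claim is the Donsker–Varadhan inequality.

For the second, given a multiset with a marked element, apply the kernel to every element and keep the mark. This maps the laws of $(S,\xi_0)$ and $(S,\xi_V)$ to their counterparts for the processed variables, so data processing applies.

For the third, exchangeability shows that $P_{\xi_0|S}$ is a uniform draw from $S$. Hence $I(W;\xi_0\mid S)=D(P_{W,S,\xi_0}\|P_{W,S,\xi_V})$, and it remains to condition on $W$. ∎

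**Lemma 5.** If $W-A-B-C$ is a Markov chain, then $I(W;A\mid C)=I(W;A\mid B)+I(W;B\mid C)$.

*Proof.* Since $I(W;B\mid A,C)=0$, the left side equals $I(W;A,B\mid C)=I(W;B\mid C)+I(W;A\mid B,C)$. The last term equals $I(W;A\mid B)$, because $C$ is independent of $(W,A)$ given $B$. ∎

**Lemma 6.** Fix a block, and let $c$ divide both $a$ and a positive integer $b'$. Split $Z_1,\dots,Z_a$ uniformly at random into $c$ groups of equal size, with multisets $A_1,\dots,A_c$. Form $G_j$ by adding to $A_j$ the $j$-th group of $b'/c$ consecutive samples among $Z_{a+1},\dots,Z_{a+b'}$. Then
$$I(W;S_a\mid S_{a+b'})\ge\sum_{j=1}^cI(W;A_j\mid G_j).$$

*Proof.* The sequence $W-S_a-A_{[c]}-G_{[c]}-S_{a+b'}$ is a Markov chain. By Lemma 5, the left side is at least
$$I(W;A_{[c]}\mid G_{[c]})=\sum_jI(W;A_j\mid G_{[c]},A_{[j-1]}).$$
The pairs $(A_j,G_j)$ are independent. The $j$-th term therefore equals $I\big(W,A_{[j-1]},(G_l)_{l\ne j};A_j\mid G_j\big)$, which is at least $I(W;A_j\mid G_j)$. ∎

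## Appendix II. Proofs in Section IV

### A. Proof of Lemma 1

Given $S_{r+1}$, the variables $S_r$ and $Z_{r+1}$ determine each other, so $J_{i,r}=I(W;S_r\mid S_{r+1})$. Since $W-S_a-S_{a+1}-\cdots$ is a Markov chain, Lemma 5 gives the identity in (5).

Next, $I_i=D(P_{W,\hat Z,U}\|P_{W,\hat Z}\otimes P_U)$. Apply the map $(w,\hat z,u)\mapsto(w,\langle\hat z_u\rangle,\langle\hat z\rangle)$. The first measure becomes $P_{W,S_a,S_N}$. The second becomes $P_{W,S_N}P_{S_a|S_N}$, because $P_{S_a|S_N}$ is uniform sampling without replacement. Data processing gives the inequality in (5).

For a permutation-invariant algorithm, $W$ depends on $(\hat Z,U)$ only through $S_a$, so $I_i=I(W;S_a\mid\hat Z)$. Given $(W,S_a,S_N)$, the block $\hat Z$ is then a uniformly random ordering of $S_N$. Hence $I_i=I(W;S_a\mid S_N)$.

Finally, the weights $\omega_r=\frac{aN}{b\,r(r+1)}$ for $a\le r<N$ sum to one, and (5) gives $\sum_r\omega_r\iota_{i,r}\le\iota_i$. This proves (6). ∎

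### B. Proof of Lemma 2

Round each $\xi_j$ independently to $\pm1$, preserving its conditional mean. By Lemma 4(2), we may assume that $\xi_j\in\{-1,1\}$. The case $q=p$ is trivial. Changing all signs if necessary, we assume that $\delta=q-p>0$. Put $\varepsilon=\frac1{r+1}\le\frac1{16}$ and $\theta=1-\varepsilon$. We must show that $2\mathsf D\ge\theta\delta^2$.

Let $d(q\|p)$ be the divergence between the distributions on $\{-1,1\}$ with means $q$ and $p$, and let
$$A(q,p)=\int_0^12(1-\tau)\big(p+\tau(q-p)\big)^2d\tau=\frac{(q+p)^2+2p^2}{6}.$$
Since $\partial_q^2d(q\|p)=1/(1-q^2)$, Taylor's formula and Jensen's inequality give
$$d(q\|p)=\frac{(q-p)^2}2\int_0^1\frac{2(1-\tau)\,d\tau}{1-(p+\tau(q-p))^2}\ge\frac{(q-p)^2}{2(1-A(q,p))}. \tag{16}$$

*Step 1: Reduction to moderate means.* Let $p'=\mathbb E[\xi_V]=\theta p+\varepsilon q$. Data processing and (16) give
$$2\mathsf D\ge2d(q\|p')\ge\frac{\theta^2\delta^2}{1-A(q,p')}.$$
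This suffices if $A(q,p')\ge\varepsilon$. We may therefore assume that $(q+p')^2+2p'^2<6\varepsilon$. Apply the Cauchy–Schwarz inequality to $q=(q+p')-p'$ and to $\theta p=(1+\varepsilon)p'-\varepsilon(q+p')$. This gives
$$q^2\le9\varepsilon\le\frac9{16},\qquad(\theta p)^2\le3\varepsilon(1+2\varepsilon+3\varepsilon^2)\le\frac{873}{4096}<\frac{900}{4096}\le\frac{\theta^2}4 .$$
Consequently,
$$|q|\le\frac34,\qquad|p|\le\frac12,\qquad\frac\varepsilon{1-p^2}\le\frac1{12}. \tag{17}$$

*Step 2: A test function.* For $z\in\{-1,1\}$, define
$$s(z)=\frac{1+qz}{1+pz},\qquad u(z)=s(z)-1=\frac{\delta(z-p)}{1-p^2},\qquad v(z)=\frac{u(z)}{s(z)}=\frac{\delta z}{1+qz}.$$
Introduce the constants
$$M=\max_{z}u(z)v(z)=\max_z\frac{\delta^2}{(1+pz)(1+qz)},\qquad K=\Big(1+\frac{u(1)}3\Big)M,\qquad\gamma=\frac4{4+K},$$
so that $\gamma K=4(1-\gamma)$. The average $t=\varepsilon\sum_{j=0}^ru(\xi_j)$ is a function of $S$, and $-1<u(-1)\le t\le u(1)$. Put
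$$\Psi=\frac\gamma2\,t\Big(1+\frac t3\Big),\qquad\phi(z,S)=\log s(z)-t+v(z)\Psi. \tag{18}$$
The first two terms of $\phi$ linearize the usual contrastive test function [20]. The third is a correction whose mean is determined by the independence of $\xi_0$.

We check the condition of Lemma 4(1). Since $v(z)$ has the sign of $z$, we have $tv(z)\le u(z)v(z)\le M$. Hence $x=v(z)\Psi$ satisfies $x\le\gamma K/2=2(1-\gamma)$. For all $x<3$,
$$e^x\le1+x+\frac{x^2}{2(1-x_+/3)}.$$
For $x\le0$ this is Taylor's formula, and for $x>0$ it follows from $j!\ge2\cdot3^{j-2}$. In our case $1-x_+/3\ge\gamma$. Multiplying by $s(z)$ gives
$$s(z)e^{v(z)\Psi}\le s(z)+u(z)\Psi+\frac{M\Psi^2}{2\gamma}.$$
Let $h=\frac{t^2}2+\frac{t^3}6\ge0$. Then $t\Psi=\gamma h$, and
$$\frac{M\Psi^2}{2\gamma}=\frac{\gamma M(1+t/3)}4\,h\le\frac{\gamma K}4h=(1-\gamma)h.$$
Averaging over the $r+1$ samples yields
$$\varepsilon\sum_{j=0}^re^{\phi(\xi_j,S)}\le e^{-t}\Big(1+t+\frac{t^2}2+\frac{t^3}6\Big)\le1.$$
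Therefore $\mathsf D\ge\mathbb E[\phi(\xi_0,S)]$.

*Step 3: The mean of the test function.* Write $t=\varepsilon u(\xi_0)+t'$. The variable $t'$ has mean zero and is independent of $\xi_0$. Put $\chi=\delta^2/(1-p^2)$. Then $\mathbb E[\log s(\xi_0)]=d(q\|p)$ and $\mathbb E[t]=\varepsilon\chi$.

For every function $f$, we have $\mathbb E[v(\xi_0)f(\xi_0)]=\frac\delta2(f(1)-f(-1))$. In particular $\mathbb E[v(\xi_0)]=0$, so the unknown quantity $\mathbb E[t'^2]$ does not enter the following identities:
$$\mathbb E[v(\xi_0)t]=\varepsilon\chi,\qquad\mathbb E[v(\xi_0)t^2]=\varepsilon^2\chi\big(u(1)+u(-1)\big)=-\frac{2\varepsilon^2p\delta}{1-p^2}\chi.$$
Substituting into (18), we obtain
$$\mathsf D\ge d(q\|p)-\frac{\varepsilon\chi}2(1+\kappa),\qquad\kappa=1-\gamma+\frac{2\gamma\varepsilon p\delta}{3(1-p^2)}.$$
By (16),
$$\frac{2\mathsf D}{\delta^2}\ge\theta+A(q,p)-\frac\varepsilon{1-p^2}(p^2+\kappa).$$
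In view of (17), it remains to prove that
$$\kappa\le R,\qquad\text{where }R=12A(q,p)-p^2=2(p+q)^2+3p^2. \tag{19}$$

*Step 4: Proof of (19).* We have $R\ge0$ and $R=2\delta^2+8p\delta+11p^2\ge8p\delta$. With (17), this gives
$$\kappa\le1-\gamma+\frac{\gamma p_+\delta}{18}\le1-\gamma+\frac{\gamma R}{144}=\frac{K+R/36}{4+K}.$$
It therefore suffices to show that
$$K(1-R)\le\frac{143}{36}R. \tag{20}$$
This is clear if $R\ge1$, so let $\rho=\sqrt R<1$. By the Cauchy–Schwarz inequality,
$$\delta^2=\big((p+q)-2p\big)^2\le\frac{11}6\rho^2,\qquad|p+q|+\frac34|p|\le\sqrt{\frac{11}{16}}\,\rho\le\frac56\rho.$$
Together with (17), these imply $u(1)=\frac{\delta}{1+p}\le2\delta\le3\rho$ and $(1+pz)(1+qz)\ge1-\frac56\rho$ for $z=\pm1$. Hence
$$K\le\frac{11\rho^2(1+\rho)}{6-5\rho}.$$
Thus (20) follows if $13(6-5\rho)\ge36(1+\rho)(1-\rho^2)$. With $y=\rho-\frac23\ge-\frac23$, the difference of the two sides is
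$$36y^3+108y^2-5y+\frac43\ \ge\ 84y^2-5y+\frac43\ >\ 0,$$
since the last quadratic has discriminant $25-448<0$. ∎

### C. Proof of Theorem 2

Define
$$g_i(w)=L_\mu(w)-\mathbb E\Big[\frac1a\sum_{j=1}^a\ell(w,Z_j^{(i)})\,\Big|\,W=w\Big],\qquad\text{so that}\qquad\overline{\rm gen}=\frac1k\sum_i\mathbb E[g_i(W)]. \tag{21}$$
Fix $i$ and put $\Gamma=\mathbb E[g_i(W)^2/\Delta(W)^2]$, with $0/0=0$. By the Cauchy–Schwarz inequality, $\mathbb E|g_i(W)|\le\sqrt{\bar\Delta^2\Gamma}$. It thus suffices to bound $2\Gamma$ by $\iota_{i,r}$ for (8), and by $\iota_i$ for (9).

Let $r\ge\max(a,15)$. Given $W=w$, the sample $Z_{r+1}$ is independent of $(Z_1,\dots,Z_r)$. Its mean loss exceeds their average mean loss by $\frac arg_i(w)$. When $\Delta(w)>0$, shift $\ell(w,\cdot)$ and multiply it by $2/\Delta(w)$ so that it takes values in $[-1,1]$. Lemmas 2 and 4 give
$$J_{i,r}\ge\frac r{2(r+1)}\cdot\frac{4a^2}{r^2}\,\Gamma=2\Gamma a^2\Big(\frac1r-\frac1{r+1}\Big). \tag{22}$$
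This is $\iota_{i,r}\ge2\Gamma$, which proves (8). If $n\ge15k$, that is $a\ge15$, then (9) follows from (6).

Now let $m\ge15n$, that is $b\ge15a$. Apply Lemma 6 with $c=a$ and $b'=15a$. Each $G_j$ consists of one uniformly chosen training sample of the block and 15 fresh samples. Given $W=w$, this training sample is independent of the fresh ones, and its mean loss differs from theirs by $g_i(w)$. We apply Lemmas 2 and 4 with $r=15$, now taking the *training* sample as the marked one. This gives $I(W;A_j\mid G_j)\ge\frac{15}{16}\cdot2\Gamma$, and hence
$$I(W;S_a\mid S_{16a})\ge2\Gamma a^2\Big(\frac1a-\frac1{16a}\Big).$$
Adding (22) for $16a\le r<N$ and using (5), we obtain
$$I_i\ge2\Gamma a^2\Big(\frac1a-\frac1N\Big)=2\Gamma\frac{ab}N.$$
Thus $\iota_i\ge2\Gamma$. ∎

### D. Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* Let
$$\lambda=\frac{q-p}{{\rm Var}(\xi_0)+q(q-p)},$$
so that $\lambda p\le\lambda q\le1$. Put $y_j=\min(\lambda\xi_j,2)$, let $\bar y$ be the average of $y_0,\dots,y_r$, and take
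$$\phi(\xi_j,S)=(y_j-\bar y)\Big(1-\frac{y_j}2\Big).$$
With $c=1-\bar y/2\in[0,1]$ and $x_j=y_j-\bar y\ge-2(1-c)$, this equals $cx_j-x_j^2/2$.

We claim that $e^{\phi(\xi_j,S)}\le1+cx_j$. This is clear if $c=0$. If $c>0$, then $1+cx_j\ge1-2c(1-c)\ge c^2$, and so
$$cx_j-\log(1+cx_j)=\int_0^{cx_j}\frac{\tau\,d\tau}{1+\tau}\le\frac{(cx_j)^2}{2c^2}=\frac{x_j^2}2.$$
This proves the claim. Since $\sum_jx_j=0$, Lemma 4(1) applies.

Let $y'$ be the average of $y_1,\dots,y_r$. It is independent of $y_0$, and $\mathbb E[y']\le\lambda p$. Since $1-y_0/2\ge0$,
$$\mathsf D\ge\frac r{r+1}\mathbb E\Big[(y_0-y')\Big(1-\frac{y_0}2\Big)\Big]\ge\frac r{r+1}\mathbb E\Big[(y_0-\lambda p)\Big(1-\frac{y_0}2\Big)\Big].$$
The function $y\mapsto(y-\lambda p)(1-y/2)$ vanishes at $y=2$ and is negative for $y>2$. Replacing $y_0$ by $\lambda\xi_0$ can therefore only decrease the last expectation. This gives
$$\mathsf D\ge\frac r{r+1}\Big(\lambda(q-p)-\frac{\lambda^2}2\big(\mathbb E[\xi_0^2]-pq\big)\Big),$$
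which is (10). ∎

*Proof of Theorem 3.* Fix $i$ and $r\ge a$. Let $\jmath(w)$ be $r(r+1)/a^2$ times $\mathsf D(Z_{r+1};Z_{[r]})$, computed given $W=w$. By Lemma 4(3), $\mathbb E[\jmath(W)]=\iota_{i,r}$. Let $\sigma^2(w)={\rm Var}(\ell(w,Z))$ and $g=g_i(w)_+$. Lemma 3, applied with $q-p=\frac arg\le g$, gives
$$g^2\le2\jmath(w)\big(\sigma^2(w)+L_\mu(w)\,g\big). \tag{23}$$

Since $g\le L_\mu(w)$, the bracket is at most $\mathbb E[\ell(w,Z)^2]$. Taking square roots and expectations, and using (21) and the Cauchy–Schwarz inequality, proves (11).

Solving (23) for $g$ gives $g\le\sqrt{2\jmath(w)\sigma^2(w)}+2\bar L\jmath(w)$. This proves (12) in the same way.

For (13), fix $w$. After shifting $\ell(w,\cdot)$, and reflecting it if necessary, it takes values in $[0,\Delta]$ and has gap $g=|g_i(w)|\le\Delta$. If $L$ is its mean, the bracket in (23) is at most $L(\Delta-L+g)\le(\Delta+g)^2/4$. With $x=\sqrt{\jmath(w)/2}$, we obtain $g\le(\Delta+g)x\le2\Delta x$, and hence $g\le\Delta(x+2x^2)$. Taking expectations proves (13).

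In all three cases, $r$ may be optimized separately for each block. ∎

### E. Proof of Theorem 4

Let $\mathcal Z=\mathcal W=[Q]$ with $Q\ge2$, let $\mu$ be uniform, and let $\ell(w,z)=\mathbf 1\{w=z\}$. Put $h(w,z)=\frac1Q-\ell(w,z)$. For $0<\delta<1/n$, consider the permutation-invariant algorithm
$$P(W=w\mid Z_{[n]})=\frac1Q\Big(1+\delta\sum_{j=1}^nh(w,Z_j)\Big).$$
Then $W$ is uniform, $\sigma^2=(Q-1)/Q^2$, $\mathbb E[\ell(W,Z)^2]=1/Q$ and $\overline{\rm gen}=\delta\sigma^2$. In every block,
$$P(W=w\mid S_r)=\frac1Q\Big(1+\frac{\delta a}r\sum_{z\in S_r}h(w,z)\Big).$$
The expansion $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$ gives
$$I(W;S_r)=\frac{\delta^2a^2\sigma^2}{2r}+O(\delta^3)\qquad(\delta\to0).$$
Now $J_{i,r}=I(W;S_r)-I(W;S_{r+1})$, and equality holds in (5). Hence $\iota_i$, and $\iota_{i,r}$ for each fixed $r$, both equal $\delta^2\sigma^2/2+O(\delta^3)$.

It follows that the right-hand side of (12) is at most $(1+O(\delta))\,\overline{\rm gen}$. For $Q=2$ we have $\sigma^2=\Delta^2/4$ with $\Delta=1$, so the same holds for (8), (9) and (13). For (11), the ratio to $\overline{\rm gen}$ is at most $(1+O(\delta))\sqrt{Q/(Q-1)}$, and we take $Q$ large and then $\delta$ small. ∎

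### F. Proof of Proposition 2

By permutation invariance, all blocks have the same CMI. Apply Lemma 6 with $c=\gcd(n,m)/k$ and $b'=b$. By the equality case of (5), its left side is $I_i$, and each term on its right is the CMI of a block with $a/c$ training and $b/c$ held-out samples. The normalization in (1) for such a block is $cN/(ab)$. Multiplying the inequality by $N/(ab)$ proves the claim. ∎

## Appendix III. Proofs in Section V

*Proof of (14).* The set $U$ is independent of $\hat Z$, and it is also independent of $W$. Hence $I_i=I(U;W,\hat Z)=I(U;\hat Z\mid W)$. Condition on $W=w$, and replace each $\hat Z_j$ by an independent draw $B_j\sim{\rm Bern}(\ell(w,\hat Z_j))$. Then relabel the positions of $U$ and $B$ by an independent uniform permutation $\pi$. The first operation does not increase the information, by data processing. Neither does the second, since
$$I(U;B)=I(\pi U;\pi B\mid\pi)=I(\pi U;\pi B,\pi)\ge I(\pi U;\pi B).$$
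The last quantity equals $F(\nu_w,L_\mu(w))$ for a distribution $\nu_w$ with $p(\nu_w)=L_\mu(w)-g_i(w)$. Averaging over $w$ and $i$ gives a point of the convex hull that defines $\Phi_{a,b}$. This proves (14).

*Proof of the converse.* Take $q\in(0,1)$ and $\nu$ of full support, and let $f$ be the density of $\nu$ with respect to ${\rm Binom}(a,q)$. Let $\mathcal W=[Q]$, $\mathcal Z=\{0,1\}^Q$, $\mu={\rm Bern}(q)^{\otimes Q}$ and $\ell(w,z)=z(w)$. The algorithm outputs $w$ with probability proportional to
$$G_w=\prod_{i=1}^kf\Big(\sum_{j=1}^aZ^{(i)}_j(w)\Big).$$
Let $\mathsf R$ be the law under which $W$ is uniform and independent of all blocks and subsets. The true law has density $G_W/\bar G$ with respect to $\mathsf R$, where $\bar G=\frac1Q\sum_wG_w$. Under $\mathsf R$, the $G_w$ are i.i.d. with mean one, and they lie between positive constants independent of $Q$. Hence $G_W/\bar G-G_W\to0$ in $L^1(\mathsf R)$ as $Q\to\infty$.

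Under the density $G_W$, the mean training loss is $p(\nu)$, the mean held-out loss is $q$, and $I(U^{(i)};W,\hat Z^{(i)})=F(\nu,q)$. For either density $\varrho$, this information equals
$$\mathbb E_{\mathsf R}\,\eta\big(\mathbb E_{\mathsf R}[\varrho\mid W,\hat Z^{(i)},U^{(i)}]\big)-\mathbb E_{\mathsf R}\,\eta\big(\mathbb E_{\mathsf R}[\varrho\mid W,\hat Z^{(i)}]\big),\qquad\eta(x)=x\log x.$$
Since $\eta$ is Lipschitz on the relevant range, $(\widehat L_n,L_\mu,I_i)\to(p(\nu),q,F(\nu,q))$. Continuity of $F$ covers all other $(\nu,q)$. To realize a convex combination, take the product of the data distributions, run one of the algorithms at random on its own component, and record that choice in $W$. The risks and the CMI are then the corresponding averages.

*Proof of (15).* Let $T_j=\mathbf 1\{j\in U\}$, so that $I(T_j;B_j)=d^\theta_{\rm JS}(p(\nu)\|q)$. Since $H(U\mid B)\le\sum_jH(T_j\mid B_j)$,
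$$F(\nu,q)\ge N\,d^\theta_{\rm JS}(p(\nu)\|q)+\log\binom Na-NH(\theta).$$
We have $\log\binom Na\ge NH(\theta)-\frac12\log\frac{8ab}N$ by [21, Ch. 10, Lemma 7]. Together with the convexity of $d^\theta_{\rm JS}$, this gives the second inequality in (15). For $\nu={\rm Binom}(a,p)$, the channel from $(T_j)$ to $(B_j)$ is memoryless, so $F(\nu,q)\le\sum_jI(T_j;B_j)$. This gives the first. ∎

## Appendix IV. Calculation Details for Examples 1 and 2

This appendix proves Propositions 1 and 3. Here $k=1$, $a=n$ and $N=n+m$. Both algorithms are permutation invariant, so equality holds in (5). The right-hand side of (3) is at least $\sqrt{\iota_1/2}$, and $\iota_1\ge I_1/\min(n,m)$.

### A. Bernoulli Case

Let $X=nW$, let $Y$ be the number of held-out ones, and let $T=X+Y$. The entropy of ${\rm Binom}(j,p)$ is $\frac12\log j+O(1)$, so
$$I_1=H(X\mid T)=H(X)+H(Y)-H(T)=\frac12\log\frac{nm}N+O(1).$$
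For $m\ge\sqrt n$, this gives $\iota_1=\Omega(\log n/n)$. For $m<\sqrt n$, we use $I_1\ge J_{1,n}$, which tends to $H(p)$ by [9, Proposition 2]. This gives $\iota_1=\Omega(n^{-1/2})$, and the claim of Proposition 1 follows.

The sample $Z_N$ is ${\rm Bern}(Y/m)$ given $(W,T)$, and ${\rm Bern}(T/N)$ given $T$. These laws coincide if $T\in\{0,N\}$. Otherwise, we bound their divergence by the $\chi^2$-divergence, whose conditional mean is
$$\frac{{\rm Var}(Y/m\mid T)}{\frac TN(1-\frac TN)}=\frac n{m(N-1)}$$
by the hypergeometric variance formula. Hence $\iota_{1,N-1}\le N/(nm)$. Taking $m=n$ gives $\iota_{1,2n-1}\le2/n$, and the claim of Proposition 3 follows.

### B. Parity Case

Given $S_r$, the hypothesis is the sum over a uniform $n$-element subset of the $r$ samples. Sums over two distinct index sets coincide with probability $2^{-n}$. By Jensen's inequality,
$$I(W;S_r)\le\log\big(2^n\,\mathbb E[P(W\mid S_r)]\big)\le\log\Big(1+2^n\big/\tbinom rn\Big).$$

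Let $s=\min(n,m)$. Then
$$I_1=n\log2-I(W;S_N)\ge-\log\Big(2^{-n}+\tbinom Nn^{-1}\Big)\ge\frac s2\log2.$$
Indeed, the bracket is at most $2^{1-s}$ for $s\ge2$, and at most $7/12$ for $s=1$. Thus $\iota_1\ge\frac12\log2$, which proves Proposition 1.

Finally, $\binom{2n}n\ge4^n/(2n+1)$ gives $J_{1,2n}\le I(W;S_{2n})\le(2n+1)2^{-n}$. Hence $\iota_{1,2n}=O(n2^{-n})$, which proves Proposition 3. ∎
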